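# Smooth and stable switching between linear differential systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many derivatives of the trajectories of a switched linear differential system can be kept continuous, when the remaining initial conditions may be reset to obtain stability under arbitrary switching. The modes are autonomous and asymptotically stable. For two multivariable modes in which the derivatives concerned have free initial values, a given smoothness is attainable with a strict quadratic multiple Lyapunov function if and only if a positive-real completion of prescribed degree exists. For scalar modes the answer is governed by one number $\Omega$, equal to $1/\pi$ times the integral of the minimum of their group delays. Two scalar modes can always be switched stably with trajectories of class $\mathfrak C^{\lceil\Omega\rceil-1}$. For any number of scalar modes of order at most $n$, with characteristic roots in a fixed compact subset of the open left half-plane, the optimal smoothness is $\Omega+O(n^{1/3}\log^{2/3}n)$, whether or not a quadratic Lyapunov function is required. The remainder is $O(\log^4n)$ for a fixed number of modes.

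## I. Introduction

In the framework of Mayo-Maldonado, Rapisarda and Rocha [1], a switched system consists of a bank of higher-order differential equations and of *gluing conditions*, which relate the derivatives of a trajectory before and after a switch. Stability depends on both. In [1] the gluing conditions are given, and the "standard" ones preserve as many derivatives as the modes allow. Standard systems are shown there to be stable if the ratio of the two mode polynomials is strictly positive-real.

When filters or controllers are exchanged, the gluing conditions are often a design choice. Resetting everything to zero gives stability but discontinuous trajectories, while preserving every derivative may destroy stability. This suggests a question about the bank alone: *how smooth can the trajectories of a stable switched system with these modes be?*

We first answer it exactly for two modes and strict quadratic Lyapunov functions, in terms of the *positive-real completions* introduced in [1]. In the scalar case, the least degree of a completion is, up to parity, the least total number of initial conditions that must be reset.

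We then consider stability itself, for any number of scalar modes $p_i(\frac d{dt})w=0$ with roots in a fixed compact subset of the open left half-plane. Up to a remainder that is small compared with the largest order, the number of derivatives that can be preserved is
$$
\Omega=\frac1\pi\int_{-\infty}^{\infty}\min_i\frac{d}{d\omega}\arg p_i(j\omega)\,d\omega .
$$
For example, in switching between $(\frac d{dt}+1)^nw=0$ and $(\frac d{dt}+3)^nw=0$, asymptotically two thirds of the $n$ initial conditions can be preserved, and no more.

The closest work is that of Brás, Carapito and Rocha [2], [3] on partial state resets. They give sufficient conditions for stabilisability, based on Lyapunov matrices with a common Schur complement and on block triangularisation. Our Lemma 1 is a version of the Schur complement condition. Controller re-initialisation is studied in [4], [5], and further sufficient conditions based on positive-realness are given in [6]. For two scalar modes of equal order without resets, the exact quadratic criterion is due to Shorten and Narendra [7]. It is the degree-zero scalar case of our Theorem 1, whose proof uses duality and a Hankel structure, as does that of King and Nathanson [8]. To our knowledge, the optimal smoothness has not been determined before, nor has a comparable bound been proved for all stabilising resets.

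Some of our tools come from other fields. Phase derivatives act as densities in the theory of Toeplitz kernels [9], and our construction uses weighted Fekete points [10]. No theorem from these two sources is needed.

Section II defines the problem, Section III treats two modes, and Section IV treats general scalar banks. Notation and classical facts are in Appendix I, and the proofs are in Appendix II.

## II. Smooth Gluing Conditions

### A. Basic definitions

A *bank* $\mathcal F$ consists of $N\ge2$ distinct behaviours $\mathfrak B_i=\ker R_i(\frac d{dt})$, with $R_i\in\mathbb R^{\mathtt w\times\mathtt w}[\xi]$ Hurwitz. We identify a state of $\mathfrak B_i$ with the trajectory having that state at time zero, and write
$$
J_kv:=\operatorname{col}\big(v(0),v'(0),\dots,v^{(k-1)}(0)\big).
$$

We consider gluing conditions that assign exactly one initial state to each final state, that is, well-posed and consistent ones in the terminology of [1]. They are given by linear *re-initialisation maps* $L_{i\to\ell}:\mathfrak B_i\to\mathfrak B_\ell$, $i\ne\ell$. Together with the bank, they define a *switched linear differential system* (SLDS). Switching signals are arbitrary, with finitely many switches in bounded intervals. The SLDS is *asymptotically stable* if every trajectory tends to zero.

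**Definition 1.** Gluing conditions are *$k$-smooth* if $J_kL_{i\to\ell}v=J_kv$ for all $i\neq\ell$ and all $v\in\mathfrak B_i$.

Thus $k$-smooth conditions are those whose trajectories are all of class $\mathfrak C^{k-1}$.

**Definition 2.** A *strict quadratic multiple Lyapunov function* (MLF) is a family of positive definite quadratic forms $V_i$ on $\mathfrak B_i$, whose derivatives $\dot V_i$ along $\mathfrak B_i$ are negative definite, and which satisfy $V_\ell(L_{i\to\ell}v)\le V_i(v)$.

Such an MLF implies exponential stability.

**Definition 3.** The *stable smoothness* $\kappa(\mathcal F)$ is the largest $k$ for which some $k$-smooth gluing conditions give an asymptotically stable SLDS. The *quadratic smoothness* $\kappa_Q(\mathcal F)$ is the largest $k$ for which some $k$-smooth gluing conditions admit a strict quadratic MLF.

Zero re-initialisation maps are $0$-smooth, so $0\le\kappa_Q\le\kappa$. Moreover $\kappa$ is finite, since $J_k$ is injective on $\mathfrak B_1+\mathfrak B_2$ for large $k$.

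For *scalar* modes ($\mathtt w=1$) we write $R_i=p_i$, monic of degree $n_i\ge1$. Then $\kappa\le\min_in_i$. Indeed, let $n_\ell$ be the least order. If $k>n_\ell$, then $k$-smoothness gives $(p_\ell(\frac d{dt})v)(0)=0$ for every $v\in\mathfrak B_i$. By time-invariance $\mathfrak B_i\subseteq\mathfrak B_\ell$, so that all modes would coincide.

### B. Quadratic certificates

Fix a basis of $\mathfrak B_i$, and let $A_i$ and $C_i$ be the matrices of $\frac d{dt}$ and $J_k$ on it.

**Lemma 1.** *Assume that $J_k$ maps every $\mathfrak B_i$ onto $\mathbb R^{k\mathtt w}$. The following statements are equivalent:*

1. *$k\le\kappa_Q$.*
2. *There are positive definite forms $V_i$, with negative definite derivatives, such that $\min\{V_i(v)\mid J_kv=x\}$ does not depend on $i$.*
3. *There are symmetric $Y_i$ such that $A_iY_i+Y_iA_i^\top<0$ and $C_iY_iC_i^\top$ does not depend on $i$.*

*In statement 2 one may equivalently use Hermitian forms on the complex solution spaces.*

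*Proof:* See Appendix II. ∎

## III. Positive-Real Completions and Two-Mode SLDS

As in [1], a rational matrix $G$ is *strictly positive-real* if it has no poles in the closed right half-plane and $G(j\omega)+G(j\omega)^*>0$ for all $\omega\in\mathbb R$. No condition is imposed at infinity.

**Definition 4.** A matrix $M\in\mathbb R^{\mathtt w\times\mathtt w}[\xi]$ is a *completion* of $R_2R_1^{-1}$ if $R_2R_1^{-1}M$ is strictly positive-real.

In [1] the factor $M$ stands on the left and $R_2R_1^{-1}$ is strictly proper. The side is immaterial for scalar modes, and we do not need properness.

Every mode has a row reduced representation, and $J_k$ is onto exactly when all its row degrees are at least $k$ (Appendix I-B).

**Theorem 1.** *Let $N=2$, and let $R_1,R_2$ be row reduced, with row degrees $\nu_{1,a},\nu_{2,a}\ge k\ge1$. Then $k\le\kappa_Q$ if and only if $R_2R_1^{-1}$ has a completion $M$ with*
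$$
\deg M_{ab}\le\nu_{1,a}+\nu_{2,b}-2k,\qquad a,b=1,\dots,\mathtt w. \tag{1}
$$

*Proof:* See Appendix II. ∎

In the scalar case $p_1(\xi)p_2(-\xi)$ is always a completion, so the informative quantity is the least degree.

**Corollary 1.** *For two scalar modes, let $\mu$ be the least degree of a completion of $p_2/p_1$. Then*
$$
\kappa_Q=\left\lfloor\frac{n_1+n_2-\mu}{2}\right\rfloor .
$$

*Proof:* See Appendix II. ∎

**Remark 1.** In [1] a completion is derived from an MLF of a standard SLDS, and the converse is posed as a question. For scalar modes with $n_2<n_1$, Theorem 1 with $k=n_2$ gives a converse for completions of degree at most $n_1-n_2$, provided that the re-initialisation into the mode of higher order may be chosen. We do not claim that the standard one will do. ∎

To estimate $\mu$ we use the *group delay* of $1/p_i$,
$$
\tau_i(\omega):=\frac d{d\omega}\arg p_i(j\omega)=\sum_{p_i(\lambda)=0}\frac{|\operatorname{Re}\lambda|}{|j\omega-\lambda|^2},
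$$
where roots are counted with multiplicity. It is positive and has integral $\pi n_i$.

**Definition 5.** The *overlap* of a scalar bank is $\Omega:=\frac1\pi\int_{\mathbb R}\min_i\tau_i(\omega)\,d\omega$.

For two modes, the identity $|\tau_1-\tau_2|=\tau_1+\tau_2-2\min(\tau_1,\tau_2)$ gives
$$
\Omega=\frac{n_1+n_2}2-\frac1{2\pi}\int_{\mathbb R}\left|\frac d{d\omega}\arg\frac{p_2(j\omega)}{p_1(j\omega)}\right|d\omega. \tag{2}
$$

**Theorem 2.** *For two scalar modes, let $\chi$ be the number of sign changes of $\tau_1-\tau_2$ on $(0,\infty)$. Then*
$$
\Omega\le\kappa_Q<\Omega+\max(\chi,1).
$$
*In particular, $\kappa_Q=\lceil\Omega\rceil$ if $\chi\le1$.*

*Proof:* See Appendix II. ∎

For modes of equal order, each $2\pi$ of total phase variation therefore costs at most one derivative.

**Example 1.** Let $p_1=(\xi+a)^n$ and $p_2=(\xi+b)^n$, with $0<a<b$. The delays $na/(a^2+\omega^2)$ and $nb/(b^2+\omega^2)$ cross only at $\omega=\pm\sqrt{ab}$. Hence
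$$
\Omega=\frac{4n}\pi\arctan\sqrt{\frac ab},\qquad\kappa_Q=\lceil\Omega\rceil. \tag{3}
$$
For $b=3a$ this gives $\kappa_Q=\lceil2n/3\rceil$ for every $n$. ∎

## IV. Stable Smoothness of General Scalar Banks

A system without a quadratic MLF may still be stable, so Section III gives no upper bound on $\kappa$. Nor does it cover more than two modes. Our main result deals with both points.

**Theorem 3.** *Let $\mathbb K$ be a compact subset of the open left half-plane. There is a constant $C$, depending only on $\mathbb K$, such that for every $n\ge2$ and every bank of $N$ scalar modes with orders at most $n$ and roots in $\mathbb K$,*
$$
\Omega-CE\le\kappa_Q\le\kappa\le\Omega+CE,\qquad E:=\min\big\{N^2\log^4n,\ n^{1/3}\log^{2/3}n\big\}.
$$

*Proof:* See Appendix II. ∎

From now on, $C$ denotes positive constants that depend only on $\mathbb K$. The theorem rests on two propositions. The first says that smooth stable switching forces the modes to have an approximate common factor.

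**Proposition 1.** *Under the assumptions of Theorem 3, let $1\le k\le\kappa$. There are Hurwitz $q,m_1,\dots,m_N\in\mathbb C[\xi]$, with $\deg q=k$ and $\deg m_i=n_i-k$, such that*
$$
\frac1{Cn^3}\le\left|\frac{q(j\omega)\,m_i(j\omega)}{p_i(j\omega)}\right|\le Cn^3\qquad\text{for all }\omega\in\mathbb R\text{ and all }i.
$$

*Proof:* See Appendix II. ∎

The second produces an MLF from points that are approximate common roots.

**Proposition 2.** *Consider a scalar bank and distinct points $\lambda_1,\dots,\lambda_k$, none a root of any $p_i$, with $\operatorname{Re}\lambda_l\le-\alpha<0$ and $|\lambda_l|\le\beta$. If*
$$
\left|\frac{p_i(\lambda_l)}{p_i(-\lambda_l)}\right|\le\frac{\alpha}{4k\beta}\prod_{m\ne l}\left|\frac{\lambda_l-\lambda_m}{\lambda_l+\bar\lambda_m}\right|\qquad\text{for all }i,l, \tag{4}
$$
*then $k\le\kappa_Q$.*

*Proof:* See Appendix II. ∎

**Remark 2.** The gluing conditions built in this proof compute the new state from $J_kw$ and the incoming mode only. Further modes satisfying the hypotheses can be added without changing the existing re-initialisation maps. ∎

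**Remark 3.** The upper bound on $\kappa$ also holds for nonlinear re-initialisation rules with memory. It suffices that they do not anticipate the switching signal, and that they keep the state uniformly bounded over all switching signals and all initial states in a ball about zero. In the proof of Proposition 1, the closures of the reachable sets then have the properties listed at the end of Step 1, and nothing else about the rule is used. ∎

**Example 2.** Take any bank whose modes have order $n$ and real roots in $[-b,-a]$. The minimum of $c/(c^2+\omega^2)$ over $c\in[a,b]$ is attained at an endpoint, so the overlap is at least that in (3). Smoothness
$$
\frac{4n}\pi\arctan\sqrt{a/b}-O(n^{1/3}\log^{2/3}n)
$$
is therefore attainable, however many modes there are. By Example 1 and Theorem 3, the leading constant cannot be improved. ∎

Shifting the roots gives the trade-off between smoothness and exponential growth rate.

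**Corollary 2.** *For the modes of Example 1, let $\sigma_{n,k}$ be the infimum of those $\sigma$ for which some $k$-smooth gluing conditions make $e^{-\sigma t}w(t)\to0$ for all trajectories. If $n\to\infty$ and $k/n\to\vartheta\in(0,1)$, with $a,b$ fixed, then*
$$
\sigma_{n,k}\longrightarrow\frac{b-a}{2\cos(\pi\vartheta/2)}-\frac{a+b}2 .
$$

*Proof:* See Appendix II. ∎

The last two examples show the limits of Theorem 3.

**Example 3.** The remainder cannot be $o(\log n)$, even for $N=2$. Let $n=m2^m$ with $m\ge1$, and put $z=(1+\xi)/(1-\xi)$. Let $p_1=(1+\xi)^n$, and let $p_2$ be the monic multiple of $(1-\xi)^n(z^m-2^{-m})^{2^m}$. All roots lie in the fixed compact set $|z|\le\frac12$.

The phase of $p_2/p_1$ on the imaginary axis is that of $(1-2^{-m}z^{-m})^{2^m}$. It makes $m$ full oscillations, of amplitude $2^m\arcsin2^{-m}\in[1,\pi/3]$. Hence $\mu=0$ and $\kappa=\kappa_Q=n$, whereas (2) gives $\Omega\le n-2m/\pi$. ∎

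**Example 4.** Some restriction on the roots is necessary. For $c>1$, let $p_1=\prod_{l=1}^n(\xi+c^{2l})$ and $p_2=\prod_{l=1}^n(\xi+c^{2l-1})$. For $\omega>0$ the phase of $p_2/p_1$ is an alternating sum of decreasing angles in $(0,\pi/2)$, so $\mu=0$ and $\kappa=n$. However, applying (3) to each pair of roots gives $\Omega\le\frac{4n^2}\pi\arctan c^{-1/2}$, which tends to zero as $c\to\infty$. ∎

## V. Conclusions

For two modes, the degrees of positive-real completions determine the smoothness attainable with a strict quadratic MLF. For scalar banks with roots in a fixed compact subset of the open left half-plane, the smoothness compatible with stability is the overlap of the group delays, up to a sublinear remainder. Quadratic MLFs attain it within the same remainder. We do not know whether the exponent $1/3$ is optimal for large banks, or what replaces Theorem 3 for multivariable modes.

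## Appendix I. Background Material

### A. Notation

A square polynomial matrix is *Hurwitz* if its determinant has no zeros in the closed right half-plane. For a real rational matrix we write $G^\sim(\xi):=G(-\xi)^\top$ and $\operatorname{He}G:=G+G^\sim$. The Laplace transform of a trajectory $v$ is the rational function $\hat v=\sum_{l\ge0}v^{(l)}(0)\xi^{-l-1}$.

### B. Row reduced representations

A square matrix $R$ is *row reduced*, with row degrees $\nu_a$, if $R=\operatorname{diag}(\xi^{\nu_a})(R_{\rm h}+O(1/\xi))$ with $R_{\rm h}$ nonsingular [11, Sec. 6.3]. The transforms of the trajectories of $\ker R(\frac d{dt})$ are the strictly proper vectors $R^{-1}e$ with $e$ polynomial. Consequently, for $v$ in this behaviour and $e=R\hat v$,
$$
J_lv=0\iff\deg e_a<\nu_a-l\ \text{ for all }a. \tag{5}
$$
It follows that $J_l$ has rank $\sum_a\min(\nu_a,l)$.

### C. Classical results

* *Separation.* In finite dimension, a subspace misses the nonempty interior of a convex cone if and only if some nonzero linear functional vanishes on the subspace and is nonnegative on the cone.
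* *Spectral factorisation* [12]. A real polynomial matrix $\Pi=\Pi^\sim$ that is positive semidefinite on $j\mathbb R$ equals $FF^\sim$ for some real polynomial matrix $F$.
* *Fejér–Riesz theorem.* A strictly positive trigonometric polynomial of degree at most $d$ equals $|Q|^2$ on the unit circle, for some polynomial $Q$ of degree $d$ with all zeros in the open unit disc.
* *Auerbach's lemma.* A finite-dimensional complex normed space has a basis of unit vectors whose coordinate functionals have norm one.

### D. The Cayley transform

The map $z=(1+\lambda)/(1-\lambda)$ takes the open left half-plane onto the unit disc, and $j\tan(\theta/2)$ to $e^{j\theta}$. If $\deg f\le d$, then $f^{[d]}(z):=f(\lambda)/(1-\lambda)^d$ is a polynomial in $z$ of degree at most $d$. This correspondence is bijective.

Let $g\in\mathbb C[\xi]$ be Hurwitz of degree $d$, and let $a$ range over the images of its roots. Define
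$$
\psi_g(\theta):=\sum_a\frac{1-|a|^2}{|e^{j\theta}-a|^2}=d+2\operatorname{Re}\sum_a\sum_{m\ge1}a^me^{-jm\theta}.
$$
This function is nonnegative and has mean $d$. With $\omega=\tan(\theta/2)$ we have $\psi_{p_i}d\theta=2\tau_id\omega$, so $\Omega$ is the mean of $\min_i\psi_{p_i}$. Let $|\partial|$ multiply the $m$-th Fourier coefficient by $|m|$. Expanding $\log|e^{j\theta}-a|$ gives
$$
\psi_g=d-2|\partial|\log\big|g^{[d]}(e^{j\theta})\big|. \tag{6}
$$

The Green function of the disc is
$$
\mathcal G(z,a):=\log\left|\frac{1-\bar az}{z-a}\right|=\log\left|\frac{\lambda+\bar\lambda'}{\lambda-\lambda'}\right|,
$$
where $z,a$ are the images of $\lambda,\lambda'$. It is positive and superharmonic in $z$, and its mean over the circle $|z|=e^{-h}$ is at most $h$. It vanishes on the unit circle, with inward normal derivative $(1-|a|^2)/|e^{j\theta}-a|^2$.

## Appendix II. Proofs

### Proof of Lemma 1

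In statement 3, $Y_i>0$ because $A_i$ is Hurwitz. Let $V_i$ have matrix $Y_i^{-1}$. Then $\dot V_i<0$ is equivalent to $A_iY_i+Y_iA_i^\top<0$, and
$$
\min\{V_i(v)\mid J_kv=x\}=x^\top(C_iY_iC_i^\top)^{-1}x .
$$
So statements 2 and 3 are equivalent. Hermitian forms give Hermitian $Y_i$, whose real parts satisfy statement 3.

If statement 1 holds, the inequality $V_\ell(L_{i\to\ell}v)\le V_i(v)$ shows that the minimum for $\ell$ is at most that for $i$. By symmetry they are equal. Conversely, given statement 2, let $L_{i\to\ell}v$ be the minimiser of $V_\ell$ among the trajectories $v_\ell$ with $J_kv_\ell=J_kv$. These maps are linear and $k$-smooth, and the $V_i$ form an MLF for them. ∎

### Proof of Theorem 1

Write $\mathfrak B_1+\mathfrak B_2=\ker R(\frac d{dt})$, with $R$ Hurwitz and row reduced. Its row degrees $\nu_a$ are at least $k$, since $J_k$ is onto. The matrices $U_i:=RR_i^{-1}$ are polynomial and Hurwitz. For $l\in\{k-1,k\}$ put
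$$
\mathcal W_l:=\{(v_1,v_2)\in\mathfrak B_1\times\mathfrak B_2\mid J_lv_1=J_lv_2\},\qquad
\mathcal E_l:=\{e\in\mathbb R^{\mathtt w}[\xi]\mid\deg e_a<\nu_a-l\}.
$$
By (5), the map $\epsilon(v_1,v_2):=R(\hat v_1-\hat v_2)$ takes $\mathcal W_l$ onto $\mathcal E_l$. Its kernel consists of the pairs $(v,v)$ with $v\in\mathfrak B_1\cap\mathfrak B_2$. If $(v_1,v_2)\in\mathcal W_k$, then $v_1(0)=v_2(0)$, and therefore
$$
(v_1',v_2')\in\mathcal W_{k-1},\qquad\epsilon(v_1',v_2')=\xi\,\epsilon(v_1,v_2). \tag{7}
$$
Let $\mathcal M_i$ be the space of polynomial vectors $m$ with $\deg m_a\le\nu_{i,a}-k$. The pairs $(v_1,0)$ and $(0,v_2)$ in $\mathcal W_{k-1}$ have images $U_1\mathcal M_1$ and $U_2\mathcal M_2$, respectively.

Finally, let $\mathcal V$ be the space of real polynomial matrices $\Pi=\Pi^\sim$ with $\deg\Pi_{ab}\le\nu_a+\nu_b-2k$. Let $\mathcal K\subset\mathcal V$ be the cone of those that are positive semidefinite on $j\mathbb R$. We prove that the following are equivalent.

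* **(a)** $k>\kappa_Q$.
* **(b)** There are positive semidefinite forms $Z_i$ on $\mathfrak B_i$, not both zero, with $\dot Z_1(v_1)+\dot Z_2(v_2)=0$ on $\mathcal W_k$.
* **(c)** There is a nonzero positive semidefinite symmetric bilinear form $S$ on $\mathcal E_{k-1}$, for which $U_1\mathcal M_1$ and $U_2\mathcal M_2$ are orthogonal, and
$$
S(\xi e,f)+S(e,\xi f)=0\qquad\text{for all }e,f\in\mathcal E_k. \tag{8}
$$
* **(d)** There is a nonzero functional $\mathcal L$ on $\mathcal V$, nonnegative on $\mathcal K$, that annihilates $\operatorname{He}(U_1MU_2^\sim)$ for all $M$ satisfying (1).
* **(e)** No completion satisfies (1).

*(a)⇔(b).* Apply separation to statement 3 of Lemma 1. That statement fails if and only if there are $Z_1,Z_2\ge0$, not both zero, and a symmetric $\Phi$ with
$$
A_1^\top Z_1+Z_1A_1=C_1^\top\Phi C_1,\qquad A_2^\top Z_2+Z_2A_2=-C_2^\top\Phi C_2 .
$$
Since $C_1$ and $C_2$ are onto, this is (b).

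*(b)⇒(c).* The form $Z_1(v_1)+Z_2(v_2)$ is nonzero on $\mathcal W_{k-1}$, because this space projects onto each $\mathfrak B_i$. Along a pair $(v,v)$ the form is constant in time and tends to zero. So it vanishes on $\ker\epsilon$ and, being semidefinite, descends to a form $S$ on $\mathcal E_{k-1}$. The orthogonality is immediate. By (7), $S(\xi e,e)=0$ on $\mathcal E_k$, and polarisation gives (8).

*(c)⇒(b).* Choose coordinates $(x,h_i)$ on $\mathfrak B_i$ with $x=J_{k-1}v_i$, and pull $S$ back to a quadratic form $Z(x,h_1,h_2)\ge0$ on $\mathcal W_{k-1}$. By orthogonality it has no cross terms between $h_1$ and $h_2$. Hence $Z_2:=\min_{h_1}Z$ and $Z_1:=Z-Z_2$ are positive semidefinite forms in $(x,h_2)$ and $(x,h_1)$, respectively. Now (7) and (8) give (b).

*(c)⇔(d).* Let $u_a$ be the standard basis vectors. Condition (8) says that $(-1)^tS(\xi^su_a,\xi^tu_b)$ depends only on $a$, $b$ and $s+t$. The formula
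$$
S(e,f)=\mathcal L\big(\operatorname{He}(ef^\sim)\big)
$$
is therefore a linear bijection between symmetric forms satisfying (8) and functionals on $\mathcal V$.

By spectral factorisation, $\mathcal K$ consists of the sums of matrices $ee^\sim$ with $e\in\mathcal E_{k-1}$; the degree bounds on the factor follow from the diagonal entries. So $S\ge0$ if and only if $\mathcal L\ge0$ on $\mathcal K$. The products $m_1m_2^\sim$ with $m_i\in\mathcal M_i$ span the matrices satisfying (1), so the remaining conditions correspond too.

*(d)⇔(e).* Put $\Delta:=\operatorname{diag}((1+\xi)^{\nu_a-k})$. The interior of $\mathcal K$ consists of those $\Pi$ for which $\Delta^{-1}\Pi(\Delta^\sim)^{-1}$ is positive definite on $j\mathbb R\cup\{\infty\}$. By separation, (d) fails if and only if
$$
\Pi_M:=\operatorname{He}(U_1MU_2^\sim)=U_2\operatorname{He}(R_2R_1^{-1}M)\,U_2^\sim
$$
is interior for some $M$ satisfying (1). Such an $M$ is a completion.

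Conversely, let $M$ be a completion satisfying (1). Put $N_i:=\operatorname{diag}(\xi^{\nu_{i,a}-k})R_{i,\rm h}$ and $M_0:=N_1N_2^\sim$, which also satisfies (1). Since $\xi^kR_i^{-1}N_i\to I$ at infinity, we have $\Delta^{-1}U_iN_i\to R_{\rm h}$. Thus the normalised $\Pi_{M_0}$ tends to $2R_{\rm h}R_{\rm h}^\top>0$. The normalised $\Pi_M$ is positive definite at finite frequencies and semidefinite at infinity. Hence $\Pi_{M+\varepsilon M_0}$ is interior for small $\varepsilon>0$. ∎

### Proof of Corollary 1

A completion $M$ has no imaginary zeros. Suppose it has $d_-$ zeros in the left half-plane and $d_+$ in the right one. The phase of $Mp_2/p_1$ stays in $(-\pi/2,\pi/2)$, so its net change along the axis gives
$$
|d_--d_++n_2-n_1|\le1. \tag{9}
$$
Thus $|n_1-n_2|-1\le\mu\le n_1+n_2$, and $\lfloor(n_1+n_2-\mu)/2\rfloor$ lies between $0$ and $\min(n_1,n_2)$, as does $\kappa_Q$. Theorem 1 now gives the claim. ∎

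### Proof of Theorem 2

*Lower bound.* For $\alpha\in[0,\pi)$ write
$$
e^{-j\alpha}p_2(j\omega)p_1(-j\omega)=\gamma_\alpha(\omega)+j\beta_\alpha(\omega),
$$
with real polynomials $\gamma_\alpha,\beta_\alpha$. The real zeros of $\beta_\alpha$ are the frequencies at which the phase of $p_2/p_1$ equals $\alpha$ modulo $\pi$. The derivative of this phase is a nonzero rational function, because $p_1\ne p_2$. So for all but finitely many $\alpha$, the polynomial $\beta_\alpha$ has degree $n_1+n_2$ and its real zeros are simple. Their number $c(\alpha)$ then has the parity of $n_1+n_2$.

Changing variables on each interval of monotonicity shows that $\int_0^\pi c(\alpha)d\alpha$ is the total variation of the phase. By (2), some non-exceptional $\alpha$ has $c:=c(\alpha)\le n_1+n_2-2\Omega$.

Choose a real polynomial $g$ of degree $c$ with the same real zeros as $\beta_\alpha$ and with $g\beta_\alpha\ge0$. At these zeros $\gamma_\alpha\ne0$, so there is a real polynomial $h$ of degree less than $c$ with $h\gamma_\alpha>0$ at each of them. (Take $h=0$ if $c=0$.) Since $\deg(h\gamma_\alpha)<\deg(g\beta_\alpha)$, we have $g\beta_\alpha+\varepsilon h\gamma_\alpha>0$ on $\mathbb R$ for small $\varepsilon>0$.

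Define $M\in\mathbb C[\xi]$ by $M(j\omega):=e^{-j\alpha}(\varepsilon h(\omega)-jg(\omega))$. Then
$$
\operatorname{Re}\big[M(j\omega)p_2(j\omega)p_1(-j\omega)\big]=g\beta_\alpha+\varepsilon h\gamma_\alpha>0 .
$$
As $p_1,p_2$ are real, positivity persists when the coefficients of $M$ are conjugated, and hence when they are replaced by their real parts. So $\mu\le c$, and $\kappa_Q\ge(n_1+n_2-c)/2\ge\Omega$.

*Upper bound.* The function $\tau_1-\tau_2$ is even. If $\chi=0$, then $\Omega=\min(n_1,n_2)\ge\kappa_Q$. Otherwise, number the modes so that $\tau_1<\tau_2$ at high frequencies. Then $\tau_1-\tau_2$ is nonnegative on a union $I$ of $\chi$ bounded intervals, and nonpositive elsewhere.

Take a completion $M$ of degree at most $n_1+n_2-2\kappa_Q$, and put $G:=Mp_2/p_1$. By (9), $d_-\le n_1-\kappa_Q$. Only the zeros in the left half-plane increase the phase of $M$, each by at most $\pi$. The phase of $G$ changes by less than $\pi$ across each interval. Hence
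$$
\pi(n_1-\Omega)=\int_I(\tau_1-\tau_2)\,d\omega=\int_Id\arg M-\int_Id\arg G<\pi(n_1-\kappa_Q)+\pi\chi .\qquad∎
$$

### Proof of Proposition 1

Fix $k$-smooth gluing conditions giving asymptotic stability.

*Step 1: invariant sets.* Give each $\mathfrak B_i$ the norm $\max_{0\le t\le1}|v(t)|$. A *move* is a time shift by some $t>0$, possibly followed by a re-initialisation. A move increases the norm by at most a fixed factor. Call a state *tame* if the states reachable from it in finitely many moves form a bounded set.

The tame states of each mode form a subspace. By choosing bases, we see that the states reachable from a tame state are bounded by a fixed multiple of its norm. A forward shift is invertible and preserves this subspace, so it also preserves its complement.

Suppose that some state is not tame. Then arbitrarily large non-tame states are reachable from it. Otherwise, along every sequence of moves, the non-tame states, the first tame state and all later states would be uniformly bounded, and the initial state would be tame. We can therefore move to a non-tame state of norm greater than $1$, wait one time unit, move to a non-tame state of norm greater than $2$, and so on. This produces an admissible unbounded trajectory, a contradiction.

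So all states are tame. Let $\mathcal R_i\subset\mathfrak B_i$ be the closure of the set of states reachable, in zero or more moves, from the unit balls of the modes. Letting the duration of a move tend to zero gives $L_{i\to\ell}\mathcal R_i\subseteq\mathcal R_\ell$. Thus $\mathcal R_i$ *is compact, spans $\mathfrak B_i$ and is invariant under forward shifts, and $J_k\mathcal R_i$ does not depend on $i$.*

*Step 2: a norm on polynomials.* On $\mathbb C[\xi]/(p_i)$, represented by the polynomials of degree less than $n_i$, define
$$
\|f\|:=\max_{v\in\mathcal R_i}\big|\big(f(\tfrac d{dt})v\big)(0)\big| .
$$
For $\deg f<k$ this norm does not depend on $i$. By invariance, multiplication by $e^{t\xi}$ is a contraction for $t\ge0$. Integrating against $e^{-\lambda t}$ gives the first of the estimates
$$
\|(\lambda-\xi)^{-1}f\|\le\frac{\|f\|}{\operatorname{Re}\lambda}\quad(\operatorname{Re}\lambda>0),\qquad\|\xi f\|\le Cn^{3/2}\|f\|. \tag{10}
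$$

For the second, it suffices to show that $|u'(0)|\le Cn^{3/2}\sup_{t\ge0}|u(t)|$ for complex solutions $u$ of $p_i(\frac d{dt})u=0$. Equip the space of functions $g=e^{-t}u$ with the $L^2(0,\infty)$ norm. Let $A$ be differentiation on this space, and write $g(0)=c^*g$. Integration by parts gives $A+A^*=-cc^*$, so $|c|^2=-2\operatorname{Re}\operatorname{tr}A\le Cn$. In an orthonormal basis making $A$ upper triangular, its diagonal entries are bounded by $C$, and its entries above the diagonal are those of $-cc^*$. So $\|A\|\le Cn$, and
$$
|g'(0)|\le Cn^{3/2}\|g\|_{L^2}\le Cn^{3/2}\sup_{t\ge0}|u(t)| .
$$
Since $u'(0)=g'(0)+g(0)$, the estimate follows.

*Step 3: factorisation.* Let $\langle f,m\rangle$ be the sum of the residues of $fm/p_i$ at the roots of $p_i$. This is a nondegenerate bilinear pairing on $\mathbb C[\xi]/(p_i)$. Let $\|\cdot\|_*$ be the dual norm; multiplication by $\xi$ obeys the same bound in it. Define
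$$
\Lambda(\lambda):=\max_{\deg f<k,\ \|f\|\le1}|f(\lambda)|,\qquad
\Gamma_i(\lambda):=\max_{\deg m\le n_i-k,\ \|m\|_*\le1}|m(\lambda)| .
$$
The function $\Lambda$ does not depend on $i$. We claim that
$$
\frac1{|\lambda|+Cn^{3/2}}\le\frac{\Lambda(\lambda)\Gamma_i(\lambda)}{|p_i(\lambda)|}\le\frac1{\operatorname{Re}\lambda}\qquad(\operatorname{Re}\lambda>0). \tag{11}
$$

If $\deg f<k$ and $\deg m\le n_i-k$, then $fm/p_i$ is strictly proper. The residue theorem gives $\langle(\lambda-\xi)^{-1}f,m\rangle=f(\lambda)m(\lambda)/p_i(\lambda)$, and the upper bound follows from (10).

For the lower bound, the Hahn–Banach theorem gives $g$, with $\deg g<n_i$ and $\|g\|_*=\Lambda(\lambda)$, such that $\langle f,g\rangle=f(\lambda)$ whenever $\deg f<k$. Taking $f=1$ shows that $g$ is monic of degree $n_i-1$. Hence $m:=(\lambda-\xi)g+p_i$ has degree less than $n_i$, and
$$
m(\lambda)=p_i(\lambda),\qquad\|m\|_*\le(|\lambda|+Cn^{3/2})\Lambda(\lambda).
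$$
For $\deg f<k-1$ we have $\langle f,m\rangle=\langle(\lambda-\xi)f,g\rangle=0$. Since $m/p_i=\sum_l\langle\xi^l,m\rangle\xi^{-l-1}$, this means that $\deg m\le n_i-k$. This proves (11).

*Step 4: passage to polynomials.* Let $f_1,\dots,f_k$ be an Auerbach basis of the polynomials of degree less than $k$. Then $\max_a|f_a|\le\Lambda\le\sum_a|f_a|$, so $\Lambda$ is within a factor $\sqrt n$ of $(\sum_a|f_a|^2)^{1/2}$. Put $r:=1+1/n$. The Fejér–Riesz theorem gives $Q$ of degree $k-1$, with zeros in the open disc, such that
$$
|Q(z)|^2=\sum_a\big|f_a^{[k-1]}(rz)\big|^2\qquad(|z|=1).
$$
Construct $Q_i$, of degree $n_i-k$, from $\Gamma_i$ in the same way.

For $\deg f<k$ and $\deg m\le n_i-k$ we have $f^{[k-1]}m^{[n_i-k]}/p_i^{[n_i]}=(1-\lambda)fm/p_i$. On the circle $|z|=r$, with $\lambda=(z-1)/(z+1)$,
$$
\frac{|1-\lambda|}{\operatorname{Re}\lambda}=\frac{2|z+1|}{r^2-1}\le2n,\qquad
\frac{|1-\lambda|}{|\lambda|+Cn^{3/2}}=\frac2{|z-1|+Cn^{3/2}|z+1|}.
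$$
Also, the zeros of $p_i^{[n_i]}$ lie in a fixed compact subset of the disc, so $1\le|p_i^{[n_i]}(rz)/p_i^{[n_i]}(z)|\le C$ for $|z|=1$. Combining these facts with (11) gives
$$
(Cn^3)^{-1}\le\big|QQ_i/p_i^{[n_i]}\big|\le Cn^3\qquad(|z|=1).
$$
Now define $q$ and $m_i$ by $q^{[k]}=zQ$ and $m_i^{[n_i-k]}=Q_i$. ∎

### Proof of Proposition 2

Put $q:=\prod_l(\xi-\lambda_l)$ and $q_l:=q/(\xi-\lambda_l)$. Fix a mode $p=p_i$. For a complex solution $v$ of $p(\frac d{dt})v=0$, put $u:=q(\frac d{dt})v$ and $x_l:=q_l(\frac d{dt})v$. Then
$$
x_l'=\lambda_lx_l+u. \tag{12}
$$
The vector $x(0)$ is an invertible linear function of $J_kv$, the same for all modes. The map $v\mapsto u$ is a bijection of the solution space, since $p$ and $q$ are coprime. Taking transforms in (12) and evaluating at $\lambda_l$ gives $x_l(0)=-\hat u(\lambda_l)$.

Let $B(\xi):=p(-\xi)/p(\xi)$. In the $L^2(0,\infty)$ inner product on the solution space, the functional $u\mapsto\hat u(\lambda)$ is represented by the solution with transform
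$$
\frac{1-\overline{B(\lambda)}B(\xi)}{\xi+\bar\lambda}.
$$
For $\operatorname{Re}\lambda>0$ this follows from Parseval's and Cauchy's formulas, since $\hat u/B$ has no poles in the left half-plane. By rationality it holds whenever $p(\lambda)\ne0$. The Gram matrix of the functionals $\hat u(\lambda_l)$ is therefore
$$
\mathsf G=\mathsf B\mathsf C\mathsf B^*-\mathsf C,\qquad\mathsf B:=\operatorname{diag}(B(\lambda_l)),\qquad\mathsf C_{lm}:=\frac{-1}{\lambda_l+\bar\lambda_m}.
$$

We have $0<\mathsf C\le\frac k{2\alpha}I$, and Cauchy's determinant formula gives
$$
(\mathsf C^{-1})_{ll}=2|\operatorname{Re}\lambda_l|\prod_{m\ne l}\left|\frac{\lambda_l+\bar\lambda_m}{\lambda_l-\lambda_m}\right|^2 .
$$
By (4), $\operatorname{tr}(\mathsf B\mathsf C\mathsf B^*)^{-1}\le\alpha^2/(8k\beta)$. Since $\beta\ge\alpha$, it follows that $\mathsf G>(4k\beta/\alpha^2)I$. In particular $J_k$ is onto, and the minimum of $\int_0^\infty|u|^2$ subject to $x(0)=x$ is $x^*\mathsf G^{-1}x$.

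Choose a positive definite form $W_0$ with $\dot W_0$ negative definite, and put $W(v):=\int_0^\infty|u|^2+\varepsilon W_0(v)$. For small $\varepsilon>0$, the minimum of $W$ subject to $x(0)=x$ is $x^*\mathsf Hx$, with $0<\mathsf H\le\frac{\alpha^2}{4k\beta}I$. Let $\gamma:=2k/\alpha$, so that $\gamma\mathsf H\le\frac\alpha{2\beta}I\le\frac12I$. Define
$$
V_i(v):=x(0)^*(I-\gamma\mathsf H)x(0)+\gamma W(v).
$$
This form is positive definite, and its minimum subject to $x(0)=x$ is $|x|^2$ for every $i$. By (12),
$$
\dot V_i\le-2\alpha|x|^2+\alpha|x|^2+2\sqrt k\,|x||u|-\frac{2k}\alpha|u|^2+\gamma\varepsilon\dot W_0\le\gamma\varepsilon\dot W_0 .
$$
Lemma 1 now gives $k\le\kappa_Q$. ∎

### Proof of Theorem 3

Since $\kappa$, $\kappa_Q$ and $\Omega$ lie in $[0,n]$, we may assume that $n$ is large.

*Preliminaries.* Write $\psi_i:=\psi_{p_i}$ and $\psi:=\min_i\psi_i$. Let $\rho\in(0,1)$ bound the moduli of the Cayley images of the points of $\mathbb K$. The $m$-th Fourier coefficient of $\psi_i$ has modulus at most $n\rho^{|m|}$.

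Put $y_0:=\min\{1,\frac12\log(1/\rho)\}$. Each $\psi_i$ extends analytically to the strip $|\operatorname{Im}\zeta|\le y_0$. For some $d$ with $1\le d\le C\log n$, its Fourier sum $\tilde\psi_i$ of degree $d$ satisfies $|\psi_i-\tilde\psi_i|\le1$ on that strip.

Let $\mathcal Z\subset\mathbb R/2\pi\mathbb Z$ consist of $0$ and the real parts of all complex zeros of those differences $\tilde\psi_\ell-\tilde\psi_i$ that are not identically zero. It has at most $N^2d$ points.

*Upper bound.* Let $k=\kappa\ge1$ and apply Proposition 1. Put $e_i:=\log|qm_i/p_i|$, regarded as a function of $\theta$, so that $|e_i|\le C\log n$. By (6), and because $\psi_{m_i}\ge0$,
$$
\psi_q\le\psi_i-2|\partial|e_i\qquad\text{for all }i. \tag{13}
$$

For $0<h\le\frac12$, let $H_h(\theta):=\sum_me^{-h^2m^2}e^{jm\theta}$ be the heat kernel, which is positive with mean one. We use three estimates.

1. $|H_h*\psi_i-\psi_i|\le Cnh^2$. This follows from the bound on the Fourier coefficients.
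2. $\||\partial|H_h\|_{L^1}\le C/h$. This follows by Poisson summation, since the Fourier transform of $|x|e^{-x^2}$ is $O(1/(1+t^2))$.
3. $|\partial|H_h$ is the derivative of $\tilde H_h:=2\sum_{m\ge1}e^{-h^2m^2}\sin m\theta$, and $\|\tilde H_h\|_{L^1}\le C\log(1/h)$. Indeed, the triangle inequality and Abel summation give $|\tilde H_h(\theta)|\le C\min(1/h,1/|\theta|)$ for $|\theta|\le\pi$.

Convolve (13) with $H_h$. Using estimates 1 and 2, minimising over $i$ and taking means, we obtain
$$
k\le\Omega+Cnh^2+Ch^{-1}\log n .
$$
The choice $h=(\log n/n)^{1/3}$ gives the remainder $Cn^{1/3}\log^{2/3}n$.

Alternatively, take $h=1/n$. On each arc between consecutive points of $\mathcal Z$, one $\tilde\psi_i$ is smallest throughout, and so $\psi_i\le\psi+2$ there. Integrate the convolved inequality for that $i$ over the arc. By estimate 3, the term containing $e_i$ contributes only boundary values of $\tilde H_h*e_i$, which are at most $C\log^2n$. Summing over the arcs gives $k\le\Omega+CN^2\log^3n$.

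*Lower bound: choice of points.* Write $z=e^{j\zeta}$ with $\zeta=\theta+jy$, and put
$$
F_i:=\sum_a\mathcal G(z,a)=-\log\left|\frac{p_i(\lambda)}{p_i(-\lambda)}\right|,\qquad\Phi:=\min_iF_i,
$$
where $a$ ranges over the images of the roots of $p_i$. For $0\le y\le y_0$ the function $F_i$ is harmonic. It vanishes at $y=0$, with normal derivative $\psi_i$. Hence
$$
F_i=\int_0^y\operatorname{Re}\psi_i(\theta+jt)\,dt=y\,\psi_i(\theta)+O(ny^3). \tag{14}
$$

Let $\mathcal A$ be the annulus $1/n\le y\le y_0$, and let $T:=\log(72n^3)$. Among all finite subsets $\{z_1,\dots,z_k\}$ of $\mathcal A$, of any size including zero, choose one that maximises
$$
\sum_l\big(\Phi(z_l)-T\big)-\sum_{l<m}\mathcal G(z_l,z_m).
$$
A maximiser exists. For fixed $k$ the functional is upper semicontinuous on a compact set, and it tends to $-\infty$ with $k$ because $\mathcal G$ has a positive lower bound on $\mathcal A\times\mathcal A$. Neither deleting nor adding a point increases it, so
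$$
\sum_{m\ne l}\mathcal G(z_l,z_m)\le\Phi(z_l)-T\qquad\text{for all }l, \tag{15}
$$
$$
F(z):=\sum_m\mathcal G(z,z_m)\ge\Phi(z)-T\qquad\text{for all }z\in\mathcal A. \tag{16}
$$

The corresponding points $\lambda_l$ are not roots of any $p_i$. They satisfy $\operatorname{Re}\lambda_l\le-1/(3n)$ and $|\lambda_l|\le3n$. By (15), any subset of at most $2n$ of them satisfies (4), with $\alpha=1/(3n)$ and $\beta=3n$. Since $\kappa_Q\le n$, Proposition 2 rules out a subset of size $n+1$. So $k\le n$, and Proposition 2 gives $k\le\kappa_Q$.

*Lower bound: counting the points.* Average (16) over the circle $y=h$ and use (14). This gives $kh\ge h\Omega-Cnh^3-T$. With $h=(\log n/n)^{1/3}$ we obtain
$$
k\ge\Omega-Cn^{1/3}\log^{2/3}n .
$$

For the other remainder, note that $F\ge0$, and that $\Phi\le C$ when $y\le1/n$. Hence $F\ge\Phi-C\log n$ throughout $0\le y\le y_0$. Fix $\theta\notin\mathcal Z$, let $\delta$ be its distance from $\mathcal Z$, and put $r:=y_0\delta/(4d)$. Choose $i$ minimising $\tilde\psi_i(\theta)$.

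Every nonzero difference $f=\tilde\psi_\ell-\tilde\psi_i$ is positive at $\theta$. It is a constant times a product of at most $2d$ factors $\sin\frac{\zeta-\zeta_m}2$, with $\operatorname{Re}\zeta_m\in\mathcal Z$. The inequality $|\cot s|\le1/|\sin\operatorname{Re}s|$ gives $|f'/f|\le2\pi d/\delta$ on the disc $|\zeta-\theta|\le r$. So $|\arg f|\le\pi/2$, and $\operatorname{Re}f\ge0$, on this disc. By (14), $F_\ell\ge F_i-2$ on its upper half, for every $\ell$.

On this half-disc, $F-F_i$ is therefore superharmonic, bounded below by $-C\log n$, and zero on the diameter. Along the vertical radius, the harmonic measure of the semicircle is $\frac4\pi\arctan(y/r)$. The minimum principle gives
$$
(F-F_i)(\theta+jy)\ge-C\log n\cdot\frac yr .
$$
Divide by $y$ and let $y\to0$. With $q:=\prod_l(\xi-\lambda_l)$, we obtain $\psi_q(\theta)\ge\psi_i(\theta)-C\delta^{-1}\log^2n$. Since also $\psi_q\ge0$ and $\psi\le Cn$,
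$$
\psi(\theta)-\psi_q(\theta)\le C\min\{n,\ \delta^{-1}\log^2n\}.
$$
Each point of $\mathcal Z$ contributes at most $C\log^3n$ to the mean of the right-hand side. Hence $\Omega-k\le CN^2\log^4n$. ∎

### Proof of Corollary 2

Fix $\sigma>-a$. Multiplication by $e^{-\sigma t}$ turns the modes into $(\xi+a+\sigma)^n$ and $(\xi+b+\sigma)^n$, and induces a bijection between $k$-smooth gluing conditions. By (3) and Theorem 3, the shifted bank satisfies
$$
\frac\kappa n\longrightarrow\frac4\pi\arctan\sqrt{\frac{a+\sigma}{b+\sigma}} .
$$
The right-hand side increases strictly from $0$ to $1$ on $(-a,\infty)$. Let $\sigma^*$ be the point where it equals $\vartheta$. Each fixed $\sigma>\sigma^*$ is attainable for large $n$, and each fixed $\sigma\in(-a,\sigma^*)$ is unattainable for large $n$. Attainability is monotone in $\sigma$, so $\sigma_{n,k}\to\sigma^*$. Solving $(a+\sigma^*)/(b+\sigma^*)=\tan^2(\pi\vartheta/4)$ gives the stated value. ∎
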